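# MINIMAX REGRET OF DEEP HIERARCHICAL RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deep hierarchical MDP, the dynamics of each level are reused under all states of the levels above it. The known regret bound for this model grows with the sum of the sizes of the levels. We show that even this sum can overstate the difficulty, and we determine the minimax regret up to logarithmic factors, after a polynomial burn-in and under size conditions on the levels. Over $K$ episodes of length $H$, a level with $E_\ell$ unknown transition distributions contributes $H\min\{\sqrt{KE_\ell},(K^2\rho_\ell E_\ell)^{1/3}\}$. For bounded level horizons, $\rho_\ell$ decays exponentially with the distance from the top. The regret can therefore be polynomially smaller than a parameter count suggests, and it can grow as $K^{2/3}$ over an exponentially long range. We also identify the dependence on depth that is usually hidden in factors of $\log H$. It is governed by the number of end states, and it saturates once the depth exceeds the horizon of a single level. One model-based algorithm attains both results.

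## 1 INTRODUCTION

Many sequential decision problems involve choices on several time scales. A warehouse robot selects an order, then a shelf, then a movement of its arm. Hierarchical reinforcement learning (HRL) represents such a problem as a stack of small decision processes, in which one step of a level is a whole episode of the level below.

The paper *Provable Benefits of Deep Hierarchical RL*, cited below as [DH], formalized this as a hierarchical MDP (hMDP) with $L$ levels. Level $\ell$ has $S_\ell$ states, horizon $H_\ell$, and $E_\ell$ state-action-endstate tuples. With $H=\prod_\ell H_\ell$ and $\tilde H_\ell=\prod_{j\ge\ell}H_j$, its main theorem bounds the regret by

$$\sum_{\ell=1}^L\tilde O\Big(H\tilde H_\ell E_\ell+H\sqrt{K\tilde H_\ell E_\ell S_\ell}\Big).\tag{1}$$

This avoids the product of the state spaces. However, $\tilde H_1$ is itself exponential in $L$, and no lower bound was given. Later results for tabular and factored MDPs suggest that the right rate is $H\sqrt{K\sum_\ell E_\ell}$, up to powers of $\log H$. Does every level really cost this much? And since $\log_2H\ge L$, what is the actual price of depth?

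We prove one upper bound and two lower bounds, which answer these questions as follows.

- **Deep levels can be cheap.** Let $\rho_\ell=\prod_{j>\ell}(1-1/H_j)$. The minimax regret is
$$\tilde\Theta\Big(H\sum_{\ell}\min\big\{\sqrt{KE_\ell},\ (K^2\rho_\ell E_\ell)^{1/3}\big\}\Big).$$
This removes the factors $\tilde H_\ell$ and $S_\ell$ from the leading term of (1). It can also be smaller than the suggested rate by a factor of order $\sqrt{E_1}$.
- **The price of depth saturates.** For identical levels with $E$ tuples, $X$ end states and horizon $\bar H$, the minimax regret is
$$H\sqrt{KE\,L_*\min\{X,L_*\}},\qquad L_*=\min\{L,\bar H\},$$
up to powers of $\log K$ alone.

Both statements require $K$ to exceed a polynomial in $L$ and the per-level parameters. Their precise conditions are in Corollaries 4.4 and 4.5. The upper bound holds for every hMDP and every $K$.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 contains the algorithm and the theorems, whose proofs are outlined in Section 5. Section 6 lists open questions. Complete proofs are in the appendix.

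## 2 RELATED WORK

For tabular MDPs, Azar et al. (2017) obtained the optimal leading term $H\sqrt{SAK}$ through the law of total variance. Zhang et al. (2022) removed all horizon dependence for normalized rewards, using initial samples to limit the growth of visit counts. Zhou et al. (2026) made the leading term optimal in that setting by splitting the optimal values into a discretized part and a residual of small variance. We use both ideas. Their implementations depend polynomially on the flat state space, which is exponentially large here. Exploration with bonuses of order $1/n$ is due to Ménard et al. (2021).

The closest general bounds concern factored MDPs (Osband & Van Roy, 2014; Tian et al., 2020; Chen et al., 2021). For $n$ factors with scopes of size $J$ and $T=KH$, the transition term of Chen et al. is $O(\sqrt{nHJT\log(nTSA/\delta)\log T})$. Even if the clocks of an hMDP are encoded for free, substituting $n=L$ and $J=E$ gives at least order $H\sqrt{KEL^3}$. These bounds charge every factor in full. Like Chen et al., we reveal the components of a transition one at a time.

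In HRL, regret bounds are known for options (Fruit et al., 2017) and for repeated sub-MDPs (Wen et al., 2020). Jonsson et al. (2026) study policy identification with two levels. Describing a subtask by the values of its exits is an established device, used by Wen et al. and by Hahn et al. (2022). We know of no earlier lower bound, or improvement of (1), for the model of [DH].

The exponent $2/3$ is familiar from bandits with paid observations (Seldin et al., 2014). In our setting the price of an observation arises from the hierarchy. Our lower bounds also use Assouad's method, tree-shaped instances as in Domingues et al. (2021), and a quadratic scoring rule.

## 3 PRELIMINARIES

### 3.1 EPISODIC MARKOV DECISION PROCESS

An agent plays $K$ episodes of $H$ steps, with rewards in $[0,1]$. Before episode $k$ it chooses a policy $\pi^k$ from its past observations. Let $J(\pi)$ be the expected return of $\pi$, averaged over the initial state. The regret is

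$$R(K)=\sum_{k=1}^K\big(\max_\pi J(\pi)-J(\pi^k)\big).$$

Measuring regret from the realized initial states gives terms in $[0,H]$ with these conditional means. High-probability bounds transfer to that definition at the cost of a factor $2$ and an additive $O(H\log(1/\delta))$.

### 3.2 DEEP HIERARCHICAL MDP

We describe the model of [DH] recursively. Level $\ell$ has a state set $\mathcal S_\ell$ of size $S_\ell$, $A_\ell$ actions, and horizon $H_\ell\ge2$. A *call* of level $0$ does nothing. A call of level $\ell\ge1$ proceeds as follows.

1. Draw $s^\ell\sim P_0^\ell$ and run a call of level $\ell-1$.
2. Repeat $H_\ell-1$ times: choose an action $a$, draw a new $s^\ell\sim P(\cdot\mid s^\ell,a,s^{\ell-1})$, and run a call of level $\ell-1$.

The *clock* $h_\ell\in[H_\ell]$ counts the draws of $s^\ell$ in the current call. For $\ell<L$, every call ends with $s^\ell$ in a known set of $X_\ell$ *end states*. We put $X_0=1$ and $E_\ell=S_\ell A_\ell X_{\ell-1}$.

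An episode is one call of level $L$. It contains $N_\ell=\prod_{j>\ell}H_j$ calls of level $\ell$ and visits $H$ full states $(s^1,\dots,s^L)$. Each visit earns a reward $r(s^1,\dots,s^L,a)\in[0,1]$, which may depend arbitrarily on all levels. At the last visit the action is a dummy.

A level-$j$ call is *final* if $j=L$ or $h_{j+1}=H_{j+1}$. No transition reads the end state of a final call. The *scope* of a level-$\ell$ call is the least $j\ge\ell$ such that the level-$j$ call containing it is final. Our bounds involve

$$\rho_\ell=\prod_{j>\ell}\Big(1-\frac1{H_j}\Big),\qquad d_\ell=\min\Big\{L-\ell+1,\ \min_{\ell\le j<L}(j-\ell+X_j)\Big\}.$$

Thus $\rho_\ell$ is the fraction of level-$\ell$ calls with scope $L$. The number $d_\ell\le S_\ell$ is small when level $\ell$ lies close below the top, or close below a level with few end states.

**An Example: Binary Horizons.** Let every $H_\ell=2$, so that $H=2^L$. Let level 1 have many states and four end states, and let all other levels have constant size. Then $\rho_1=2/H$ and $d_1\le4$. Almost all parameters belong to level 1, but only one of its calls per episode feeds into the top transition.

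### 3.3 DEEP HIERARCHICAL REINFORCEMENT LEARNING OBJECTIVE

As in [DH], the structure and the reward are known, while the transition and initial distributions are unknown. We assume that $K$ is given. Let $\mathfrak R(K)$ be the infimum over algorithms of the supremum of $\mathbb E R(K)$ over hMDPs with the given sizes. Define

$$\iota=\log\big(8KL\max_\ell(E_\ell H_\ell)/\delta\big),\qquad\Lambda=L\iota.$$

The factor $\iota$ involves only per-level sizes and $\log L$, whereas $\Lambda\ge\log(1+KH)$. The letters $c,C$ denote positive absolute constants.

## 4 ALGORITHM

### 4.1 MODEL-BASED ALGORITHM WITH WEIGHTED EXPLORATION

The algorithm first explores until every policy meets only well-sampled distributions. It then plans with bonuses. An input set $I\subseteq[L]$ specifies how each level is treated. Levels in $I$ are learned mainly in the second phase. The other levels receive more initial exploration, and their later bonuses are reduced according to scope.

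An episode is a sequence of draws $t=1,2,\dots$, whose levels $\ell(t)$ and clocks are deterministic. Let $j(t)$ be the scope of the level-$\ell(t)$ call that makes draw $t$. The *node* after this draw is $x_t=(t,s^{\ell(t)},\dots,s^L)$, and $x_0$ is the empty node. A node followed by a draw from some $P_0^\ell$ has one dummy action and reward zero. On unreachable nodes where a call ends outside its end states, we substitute a fixed end state.

A *row* of level $\ell$ is one of its $E_\ell+1$ unknown distributions. Each node-action pair $u=(x,a)$ determines the row $e(u)$ of the next draw. Let $n_k(e)$ be the number of samples of row $e$ before episode $k$. For a function $f$ on nodes, $Pf(u)$ and $\hat Pf(u)$ are its means at the next node under the true and empirical row. An unsampled row is estimated by an arbitrary distribution.

Given a reward $\tilde r$ and a bonus $b$, the routine $\mathrm{Plan}(\tilde r,b)$ sets $V=\tilde r$ at terminal nodes and computes

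$$V(x)=\min\Big\{1,\ \max_a\big[\tilde r(x,a)+b(x,a)+\hat PV(x,a)\big]\Big\}.$$

It returns $V$ and a policy attaining the inner maximum.

For a sufficiently large absolute constant $C_0$, put

$$\mathcal D_I=\sum_{\ell\in I}E_\ell d_\ell,\qquad\lambda=\sqrt{\frac{\iota^3\mathcal D_I}K},\qquad\lambda_\ell=\Big(\frac{\rho_\ell E_\ell}K\Big)^{1/3},\qquad\beta_\ell=C_0S_\ell\Lambda.$$

For a draw $t$ at level $\ell$, define the weights

$$(c_\ell,\alpha_t)=\begin{cases}\big(2\beta_\ell,\ \ C_0d_\ell\iota^2/\lambda\big),&\ell\in I,\\[2pt]\big(2\beta_\ell+K\lambda_\ell/E_\ell,\ \ C_0\Lambda/(\lambda_\ell N_{j(t)})\big),&\ell\notin I.\end{cases}$$

A pair $u$ preceding this draw has the two bonuses

$$b^{\rm exp}_k(u)=\frac{c_\ell}{n_k(e(u))+1},\qquad b_k(u)=\frac{2\beta_\ell+\alpha_t}{n_k(e(u))+1}.$$

---

**Algorithm 1** Hierarchical RL with Weighted Exploration

1. **Input:** the structure, $r$, $K$, $\delta$ and $I$. Start in phase 1.
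2. **For** $k=1,\dots,K$:
   - In phase 1, compute $(V,\pi^k)=\mathrm{Plan}(0,b_k^{\rm exp})$. If $V(x_0)\le1/8$, set $k_0=k$ and enter phase 2 immediately and permanently.
   - In phase 2, compute $(V,\pi^k)=\mathrm{Plan}(r/H,b_k)$.
   - Play $\pi^k$ and add each draw to the samples of its row.

---

### 4.2 REGRET BOUND FOR ALGORITHM 1

**Theorem 4.1.** *For every hMDP, $K\ge1$, $\delta\in(0,1)$ and $I\subseteq[L]$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(K)\le CH\Bigg[\iota^{3/2}\sqrt{K\sum_{\ell\in I}E_\ell d_\ell}+\Lambda^2\sum_{\ell\notin I}(K^2\rho_\ell E_\ell)^{1/3}+\Lambda^2\sum_{\ell=1}^LE_\ell S_\ell\Bigg].$$

Take $I=[L]$ and use $d_\ell\le S_\ell$ and $R(K)\le HK$. The result is $\tilde O(H\sqrt{K\sum_\ell E_\ell S_\ell})$, so the factors $\tilde H_\ell$ in (1) disappear for every $K$. After the burn-in, $S_\ell$ is replaced by $d_\ell$, and the first term contains no $\log H$. Removing deep levels from $I$ can give a further polynomial gain.

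### 4.3 LOWER BOUNDS AND MINIMAX RATES

The first lower bound shows that the choice between the two treatments of a level is optimal.

**Theorem 4.2.** *Fix $\ell$. Suppose that $A_\ell\ge3$, $S_\ell\ge8$, $X_j\ge4$ for $\ell\le j<L$, and $S_j\ge3H_j$ for $j>\ell$. Then for $K\ge E_\ell$,*

$$\mathfrak R(K)\ge cH\min\big\{\sqrt{KE_\ell},\ (K^2\rho_\ell E_\ell)^{1/3}\big\}.$$

The condition $S_j\ge3H_j$ lets a level store its own clock. The second lower bound shows that the weights $d_\ell$ are necessary, simultaneously across levels.

**Theorem 4.3.** *Fix $\ell_0\in\{0,\dots,L\}$. Suppose that all levels $j\ge\max\{\ell_0,1\}$ have $A_j\ge2$, $S_j\ge32$ and, if $j<L$, $X_j\ge32$. Suppose also that the sum of $(\log_2S_j)/H_j$ over these levels is at most $1/8$. Put $\mathcal D=\mathcal D_{[L]}$, $\tau=\lceil\log_2\mathcal D\rceil$ and $H_{\max}=\max_jH_j$. Then for $K\ge4L^2H_{\max}^2\mathcal D^5$,*

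$$\mathfrak R(K)\ge cH\sqrt{K\sum_{\ell_0<\ell\le L-2\tau}E_\ell d_\ell}.$$

**Corollary 4.4.** *Suppose that the size conditions of Theorem 4.2 hold for every $\ell$, and that $K\ge(\sum_\ell E_\ell S_\ell)^2$. Let $\Phi=\sum_\ell\min\{\sqrt{KE_\ell},(K^2\rho_\ell E_\ell)^{1/3}\}$ and $\delta=1/K$. Then*

$$cH\Phi/L\le\mathfrak R(K)\le C\Lambda^2H\Phi.$$

Since $L\le\log_2H$, the two sides differ by logarithmic factors. For the binary example, with constant sizes meeting these conditions, there are three regimes after the burn-in.

| Range of $K$ | Minimax regret, up to logarithms |
|---|---|
| $K\le(H/E_1)^2$ | $H\sqrt K$ |
| $(H/E_1)^2\le K\le E_1H^2$ | $(HK)^{2/3}E_1^{1/3}$ |
| $K\ge E_1H^2$ | $H\sqrt{KE_1}$ |

The rate suggested by counting parameters becomes correct only after exponentially many episodes.

**Corollary 4.5.** *Let $L\ge2$ levels each have $S$ states, $A\ge3$ actions and horizon $\bar H$, with $X\ge32$ end states at each level below the top. Put $E=SAX$ and $L_*=\min\{L,\bar H\}$. If $K$ exceeds a fixed polynomial in $L,\bar H,E$, then*

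$$\frac c{\log^2K}\le\frac{\mathfrak R(K)}{H\sqrt{KE\,L_*\min\{X,L_*\}}}\le C\log^{5/2}K.$$

## 5 PROOF SKETCH

The upper bound rests on three facts, stated for rewards divided by $H$.

First, inside a final level-$j$ call, the optimal value varies by at most $1/N_j$. Draws of scope $j$ therefore have total variance $O(1/N_j)$. Combining this with the frequency of each scope produces $\rho_\ell$.

Second, the levels above a deep level-$j$ call affect its values mainly through the values of its $X_j$ end states. We center these values and round them downward on a geometric grid. The direction of rounding makes the residual nonnegative with controlled drift, so its total variance is negligible. Only $\exp(O(d_\ell\iota^2))$ functions then need accurate estimates at level $\ell$.

Third, a behavior available in one call can be repeated independently in all $N_\ell$ calls. The stopping rule of phase 1 therefore gives a guarantee for each call that is $N_\ell$ times stronger than the guarantee for an episode.

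In the lower bounds, low levels emit rare, slightly biased signs that are relayed to the top. For Theorem 4.2, extra signs can be bought at a price proportional to $\rho_\ell$ in calls of scope less than $L$. For Theorem 4.3, the agent must store about $d_\ell$ guesses in higher levels before it learns which guess is tested.

## 6 CONCLUSION

We have determined the minimax regret of deep hierarchical MDPs up to logarithms, under the conditions of Corollaries 4.4 and 4.5. The cost of a level depends on how often its outcome can reach the top and on the number of end states above it. Two questions remain.

**Burn-in and Computation.** We do not claim that the additive term in Theorem 4.1 is optimal. Like the algorithm of [DH], ours plans on the product state space. It would be useful to attain these rates faster when the reward is succinctly described.

**Other Schedules.** The gain from $\rho_\ell$ uses the schedule of [DH], in which each call ends with a subcall that no transition reads. When $\sum_j1/H_j$ is bounded, $\rho_\ell$ is of constant order and this gain disappears. We leave open the corresponding rates for calls of random duration.

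# A PROOF OF THEOREM 4.1

## A.1 NOTATIONS FOR THE PROOF

We divide all rewards by $H$, so the optimal value $V^*$ on nodes lies in $[0,1]$. We assume $\lambda\le1/2$, since otherwise the theorem is trivial. If $I$ is empty, all terms involving $\lambda$ are omitted.

Let $\mathbb Vf(u)=P(f^2)(u)-(Pf(u))^2$. For $u=(x,a)$, define

$$\Delta(u)=V^*(x)-PV^*(u),\qquad\operatorname{gap}(u)=\Delta(u)-r(u).$$

Both are nonnegative. An unindexed sum runs over the pairs of an episode. By telescoping, $\mathbb E^\pi\sum\Delta\le1$, and $\mathbb E^\pi\sum\operatorname{gap}$ is the normalized suboptimality of $\pi$. There are at most $e^{2\Lambda}$ pairs. We write $\mathbb E_k$ for expectation given the past at the start of episode $k$.

The *context* of a level-$j$ call consists of the states and clocks above level $j$. Its nodes run from $x^{\rm in}$, just before its first draw, to $x^{\rm out}$, just after the last draw of its last subcall. The context is part of each of these nodes.

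Fix a context, and let $w(z)$ be the minimum of $V^*(x^{\rm out})$ over last nodes with level-$j$ end state $z$. The lower states at $x^{\rm out}$ affect one reward and are then discarded. Hence

$$0\le V^*(x^{\rm out})-w(z)\le1/H.\tag{2}$$

For a final call, $z$ is discarded too, so (2) holds with a constant in place of $w$.

Suppose that a function $G$ on the nodes of a call satisfies $0\le G\le\mu$ and $G(x)-PG(u)\le\Delta(u)$. Then

$$\mathbb VG(u)=P(G^2)(u)-G(x)^2+\big(G(x)-PG(u)\big)\big(G(x)+PG(u)\big),$$

and the last product is at most $2\mu\Delta(u)$. Summing over the call gives, for every policy,

$$\mathbb E\sum_{\rm call}\mathbb VG\le\mathbb E\,G(x^{\rm out})^2+2\mu\,\mathbb E\sum_{\rm call}\Delta.\tag{3}$$

## A.2 PROOF OF THEOREM 4.1

We begin with two properties of $V^*$.

**Lemma A.1.** *Under any policy, the expected sum of $\mathbb VV^*$ over all final level-$j$ calls is at most $3/N_j$. In particular, $\mathbb E\sum\mathbb VV^*\le3$.*

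*Proof.* In a final call, take $G=V^*-w$ with the constant $w$ from (2). The call collects $H/N_j-1$ rewards before $x^{\rm out}$, so $0\le G\le1/N_j$. Summing (3) over at most $N_j$ calls gives $N_j\cdot N_j^{-2}+2/N_j$. The last claim is the case $j=L$. $\square$

**Lemma A.2.** *For each $\ell$ there is a deterministic set $\mathcal F_\ell$ of functions $\mathcal S_\ell\to[-1,1]$, with $\log|\mathcal F_\ell|\le Cd_\ell\iota^2$, that has the following property. For each pair $u$ preceding a level-$\ell$ draw, the next optimal value, as a function of the outcome, equals $v_u+F_u+G_u$. Here $v_u$ is constant, $F_u\in\mathcal F_\ell$ and $0\le G_u\le3$. Under any policy, the expected sum of $\operatorname{Var}(G_u)$ over level-$\ell$ draws is at most $30/(KL)$.*

*Proof.* Put $\kappa=1/(KL)$. Let $j$ attain the minimum defining $d_\ell$, where $j=L$ stands for the term $L-\ell+1$.

If $N_j\le1/\kappa$, then $L-j\le\log_2(KL)\le2\iota$. Take $G_u=0$ and let $\mathcal F_\ell$ contain all the next-value functions. Their number is at most $\prod_{i\ge\ell}S_iH_i\le e^{(d_\ell+2\iota)\iota}$.

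Now let $N_j>1/\kappa$, so that $j<L$. Define

$$\Gamma=\{0\}\cup\{\pm(1+\kappa)^{-i}:0\le i\le i_0\},$$

where $i_0$ is the least integer with $(1+\kappa)^{-i_0}\le1/H$. Since $i_0\le1+2\Lambda/\kappa$, we have $\log|\Gamma|\le C\iota$.

In each context of a level-$j$ call, let $v=V^*(x^{\rm in})$, and round $w(z)-v$ down to $w'(z)\in\Gamma$. Then

$$0\le w-v-w'\le\kappa|w-v|+1/H.$$

Let $F$ be the optimal value function of this call with no rewards and terminal payoff $w'$. It depends only on $w'$ and on the states and clocks up to level $j$. It therefore induces at most $|\Gamma|^{X_j}\prod_{i=\ell}^jS_iH_i\le e^{Cd_\ell\iota}$ functions of a level-$\ell$ outcome. These form $\mathcal F_\ell$.

Set $G=V^*-v-F$. By (2),

$$0\le G(x^{\rm out})\le\min\big\{\kappa+2/H,\ \kappa|V^*(x^{\rm out})-v|+3/H\big\}.$$

Backward induction gives $0\le G\le\kappa+2/N_j\le3\kappa$ throughout the call. Since $F(x)\ge PF(u)$ for every action, we also have $G(x)-PG(u)\le\Delta(u)$.

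The process $V^*(x_t)$ is a supermartingale in $[0,1]$. Its squared increments over any deterministic partition of time have expected sum at most $3$, by the identity $(y'-y)^2=y'^2-y^2+2y(y-y')$. Summing (3) over the level-$j$ calls now yields

$$\mathbb E\sum_{\text{calls}}\sum_{\rm call}\mathbb VG\le6\kappa^2+18N_j/H^2+6\kappa\le30\kappa.\qquad\square$$

These properties give the confidence bounds.

**Lemma A.3.** *There is a deterministic function $g\ge0$ on pairs such that*

$$\bar g:=\max_\pi\mathbb E^\pi\sum g\le6\lambda+\frac{60}K+3L\sum_{\ell\notin I}\lambda_\ell,$$

*and such that the following holds with probability at least $1-\delta/2$. For all episodes $k$, all pairs $u$ preceding a draw $t$ at level $\ell$, and all $f$ with $|f|\le1$, writing $n=n_k(e(u))$,*

$$|(\hat P-P)f(u)|\le\tfrac16\mathbb Vf(u)+\frac{\beta_\ell}{n+1},\tag{4}$$

$$|(\hat P-P)V^*(u)|\le g(u)+\frac{\beta_\ell+\alpha_t}{n+1}.\tag{5}$$

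*Proof.* Regard the samples of each row as an i.i.d. sequence generated in advance. The case $n=0$ is trivial, and otherwise $1/n\le2/(n+1)$.

Apply Bernstein's inequality with a union bound over rows, outcomes and $n\le KH$. It gives $|\hat p(y)-p(y)|\le C\sqrt{p(y)\Lambda/n}+C\Lambda/n$. Multiply by $|f(y)-Pf|$ and sum over $y$. Cauchy–Schwarz bounds the result by $C\sqrt{S_\ell\Lambda\mathbb Vf/n}+CS_\ell\Lambda/n$, which implies (4).

Next, fix $f$ and $\eta>0$ with $\eta|f-Pf|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality show that, with probability at least $1-2e^{-z}$,

$$|(\hat P-P)f|\le\eta\operatorname{Var}(f)+\frac z{\eta n}\quad\text{for all }n\ge1.\tag{6}$$

For $\ell\in I$, apply (6) to every row and every member of $\mathcal F_\ell$, with $\eta=\lambda$ and $z=Cd_\ell\iota^2$. Apply it also to every $G_u$, with $\eta=1/3$ and $z=C\Lambda$. Since $\operatorname{Var}(F_u)\le2\mathbb VV^*(u)+2\operatorname{Var}(G_u)$, we obtain (5) with

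$$g(u)=2\lambda\mathbb VV^*(u)+2\operatorname{Var}(G_u).$$

For $\ell\notin I$, apply (6) to $V^*$ at every pair, with $\eta=\min\{1,\lambda_\ell N_{j(t)}\}$ and $z=C\Lambda$. This gives (5) with $g(u)=\lambda_\ell N_{j(t)}\mathbb VV^*(u)$.

A draw of scope $j$ lies in a final level-$j$ call. The bound on $\bar g$ thus follows from Lemmas A.1 and A.2. $\square$

The next lemma absorbs the variance term in (4). Put $\psi(y)=y+y^2/4$.

**Lemma A.4.** *Let $f$ take values in $[-1,1]$ and vanish at terminal nodes.*

*(a) If $f(x)\le Pf(u)+\frac16\mathbb Vf(u)+p-q$ with $p,q\ge0$, then $\psi(f(x))\le P(\psi\circ f)(u)+\frac32p-\frac12q$.*

*(b) Suppose that this hypothesis holds at all pairs selected by a deterministic policy, with $p=g'+2b$ for functions $g',b\ge0$, and with $q=0$ or $q=\operatorname{gap}$. Then*

$$f(x_0)+\tfrac12\mathbb E\sum q\le\tfrac32\mathbb E\sum g'+5\,\mathbb E\min\Big\{1,\sum b\Big\}.$$

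*Proof.* Part (a) follows from $\psi'\in[1/2,3/2]$ on $[-1,1]$ and $P(\psi\circ f)=\psi(Pf)+\frac14\mathbb Vf$.

For (b), sum (a) until just before the cumulative value of $b$ would exceed $1$. The bonuses up to then contribute at most $3\,\mathbb E\min\{1,\sum b\}$. If the process stops early, then $\psi(f)\le5/4$, and the remaining sum of $q$ has conditional mean at most $1$. This adds at most $\frac74\Pr(\sum b>1)\le\frac74\mathbb E\min\{1,\sum b\}$. Finally, $f(x_0)\le\psi(f(x_0))$. $\square$

For a level-$\ell$ call $\mathcal C$, let $Y_{\mathcal C}$ be the sum of $b^{\rm exp}_{k_0}$ over its $H_\ell$ draws at level $\ell$.

**Lemma A.5.** *If (4) holds and phase 2 is reached, then every policy and every level-$\ell$ call satisfy*

$$\mathbb E\min\{1,Y_{\mathcal C}\}\le1/N_\ell.\tag{7}$$

*Proof.* Let $V$ be the function that ends phase 1, and let $b=b^{\rm exp}_{k_0}$. If $V(x)<1$, then (4) and $c_\ell\ge2\beta_\ell$ give $V(x)\ge PV-\frac16\mathbb VV+b/2$ for every action.

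Apply Lemma A.4(a) to $-V$, and sum until the first node with $V=1$. Since $\psi(-1)=-3/4$, every policy, even a history-dependent one, satisfies

$$\tfrac14\mathbb E\min\Big\{1,\sum b\Big\}\le-\psi(-V(x_0))\le\tfrac18.$$

Let $y$ be the largest value of $\mathbb E\min\{1,Y_{\mathcal C}\}$ over behaviors within a call. It does not depend on the context or the earlier history. Repeat a maximizing behavior independently in all $N_\ell$ calls. Using $\min\{1,\sum y_i\}\ge1-\prod(1-y_i)$ for $y_i\in[0,1]$, we get $1-(1-y)^{N_\ell}\le1/2$. Hence $N_\ell y\le\log2$. $\square$

*Proof of Theorem 4.1.* We work on the event of Lemma A.3. Let $Y_k$ and $B_k$ be the sums of $b_k^{\rm exp}$ and $b_k$ along episode $k$, and let $R_k\le1$ be its normalized regret.

**One episode.** In phase 1, (4) lets us apply Lemma A.4(b) to $V$ with $g'=q=0$. Since $V(x_0)>1/8$,

$$R_k\le8V(x_0)\le40\,\mathbb E_k\min\{1,Y_k\}.\tag{8}$$

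In phase 2, put $Z=(V^*-V)_+$. If $Z(x)>0$, then $V(x)<1$. At an optimal action, (4) and (5) then give

$$Z(x)\le(P-\hat P)V^*+\hat PZ-b_k\le PZ+\tfrac16\mathbb VZ+g.$$

The outer inequality is trivial when $Z(x)=0$. Lemma A.4(b) for an optimal policy gives $Z(x_0)\le\frac32\bar g$.

For $W=V-V^*$ and the action of $\pi^k$, the same bounds give

$$W(x)\le b_k+(\hat P-P)V^*+\hat PW-\operatorname{gap}\le PW+\tfrac16\mathbb VW+g+2b_k-\operatorname{gap}.$$

As $W(x_0)\ge-Z(x_0)$, Lemma A.4(b) yields

$$R_k\le6\bar g+10\,\mathbb E_k\min\{1,B_k\}.\tag{9}$$

Let $B_k'$ and $B_k''$ be the sums of $\alpha_t/(n_k+1)$ over draws at levels in $I$ and outside $I$, respectively. Since $2\beta_\ell\le c_\ell$,

$$\min\{1,B_k\}\le\min\{1,Y_k\}+\min\{1,B_k'\}+\mathbf 1\{Y_k\le1\}B_k''.\tag{10}$$

**The first term.** Let $\nu_k(e)=n_{k+1}(e)-n_k(e)$. Using $c_\ell\ge1$ and $\min\{1,y\}\le2\log(1+y)$, and then telescoping,

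$$\sum_k\min\{1,Y_k\}\le\sum_\ell c_\ell\sum_{e\text{ of level }\ell}\ \sum_k\min\Big\{1,\frac{\nu_k(e)}{n_k(e)+1}\Big\}\le4\Lambda\sum_\ell c_\ell E_\ell.\tag{11}$$

**The second term.** Property (7) is determined by the counts at time $k_0$. Condition on any history up to $k_0$ for which it holds. Since $Y_{\mathcal C}/c_\ell\le H_\ell\min\{1,Y_{\mathcal C}\}$, every row $e$ of level $\ell$ and every $k\ge k_0$ satisfy

$$\mathbb E_k\nu_k(e)\le H_\ell\,(n_{k_0}(e)+1).$$

By Markov's inequality and a union bound, outside an event of probability $\delta/4$, all rows satisfy $n_{K+1}(e)+1\le e^{C\iota}(n_{k_0}(e)+1)$. The telescoping in (11), started at $k_0$, now gives

$$\sum_{k\ge k_0}\min\{1,B_k'\}\le C\iota^3\mathcal D_I/\lambda.\tag{12}$$

**The third term.** The fraction of level-$\ell$ calls with scope $j$ is at most $\prod_{i=\ell+1}^j(1-1/H_i)$. Also, $1/N_j\le\prod_{i>j}(1-1/H_i)$ because $H_i\ge2$. The average of $1/N_{\rm scope}$ over level-$\ell$ calls is therefore at most $L\rho_\ell$.

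When $Y_k\le1$, the level-$\ell$ draws of a call $\mathcal C$ contribute at most $\min\{1,Y_{\mathcal C}\}$ to $Y_k$, because counts only increase. By (7) and $c_\ell\ge K\lambda_\ell/E_\ell$,

$$\mathbb E_k\big[\mathbf 1\{Y_k\le1\}B_k''\big]\le\sum_{\ell\notin I}\frac{C_0\Lambda L\rho_\ell}{\lambda_\ell c_\ell}\le C_0\Lambda L\sum_{\ell\notin I}\lambda_\ell.\tag{13}$$

**Summation.** Adapted variables $\chi_k\in[0,1]$ satisfy $\sum\mathbb E_k\chi_k\le2\sum\chi_k+2\log(4/\delta)$ with probability at least $1-\delta/4$, because $\mathbb E_ke^{-\chi_k}\le e^{-\mathbb E_k\chi_k/2}$. Apply this with

$$2\chi_k=\min\{1,Y_k\}+\mathbf 1\{k\ge k_0\}\min\{1,B_k'\}.$$

Combining (8)–(13), with probability at least $1-\delta$,

$$\sum_kR_k\le C\Big[K\lambda+\frac{\iota^3\mathcal D_I}\lambda+\Lambda^2K\sum_{\ell\notin I}\lambda_\ell+\Lambda^2\sum_\ell E_\ell S_\ell\Big].$$

Substitute $\lambda$ and $\lambda_\ell$, and multiply by $H$. $\square$

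# B PROOFS OF THEOREMS 4.2 AND 4.3

## B.1 A COMMON LEMMA

Both constructions have $Q$ *groups*, each containing $n$ *coins*. Under the prior, the parameters $\theta_1,\dots,\theta_Q$ are independent. Each is null with probability $1/2$, and otherwise is a uniform pair $(\sigma,i)\in\{\pm1\}\times[n]$.

Some draws emit a *signal*, which has an observed group $g$, coin $i$ and sign $\zeta\in\{\pm1\}$. Given the past and $(g,i)$, the sign has mean $\sigma\epsilon$ if $\theta_g=(\sigma,i)$, and mean zero otherwise. Nothing else depends on $\theta$. Before its sign is drawn, each signal is classified as *free* or *paid*, and the history determines a *stake* $\omega\in[-1,1]$. Its *winnings* are $\omega\zeta$.

The top state can hold a sign, which we read as $0$ when absent. The reward is

$$r=\tfrac12+\tfrac14(\text{top sign})-\tfrac14\operatorname{pen},$$

where $\operatorname{pen}\in[-1,1]$ is a known function of the full state. The *penalty* of an episode is the average of $\operatorname{pen}$ over its $H$ steps. The stakes will be such that

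$$\text{return}=\tfrac H2+\tfrac H4(\text{total winnings}-\text{penalty}).\tag{14}$$

**Lemma B.1.** *Let $K\ge Qn$, $\gamma>0$ and $\epsilon=2^{-8}\min\{\sqrt{Qn/K},(\gamma Qn/K)^{1/3}\}$. Assume (14) and the following.*

1. *For all $\theta$ and all algorithms, the number $U_g$ of free signals of group $g$ in $K$ episodes satisfies $\mathbb EU_g\le K/Q$ and $\mathbb EU_g^2\le3(K/Q)^2$.*
2. *For all $\theta$ and all algorithms, the expected total penalty minus the expected winnings of paid signals is at least $\gamma$ times the expected number of paid signals.*
3. *There are policies $\pi_\theta$ with zero expected penalty whose winnings per episode have prior mean at least $\epsilon/32$.*

*Then $\mathfrak R(K)\ge HK\epsilon/256$.*

*Proof.* Fix an algorithm. Let $Z_{gi}$ be the sum of the stakes of free signals from coin $(g,i)$. Let $M_{gi}$ count all signals from this coin, and put $M_g=\sum_iM_{gi}$. If $\theta_g=(\sigma,i)$, the expected free winnings of group $g$ are $\epsilon\sigma\mathbb E_\theta Z_{gi}$.

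Let $\theta^0$ be $\theta$ with group $g$ made null. The chain rule gives

$$\mathrm{KL}(\mathbb P_{\theta^0}\Vert\mathbb P_\theta)=-\tfrac12\log(1-\epsilon^2)\,\mathbb E_{\theta^0}M_{gi}\le\epsilon^2\mathbb E_{\theta^0}M_{gi}.$$

For any two laws, Cauchy–Schwarz and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$ imply $|\mathbb EZ-\mathbb E'Z|\le\sqrt{2(\mathbb EZ^2+\mathbb E'Z^2)\,\mathrm{KL}}$. Since $|Z_{gi}|\le U_g$,

$$|\mathbb E_\theta Z_{gi}-\mathbb E_{\theta^0}Z_{gi}|\le\sqrt{12}\,\frac KQ\,\epsilon\sqrt{\mathbb E_{\theta^0}M_{gi}}.$$

Averaging over $\sigma$ cancels the term $\sigma\mathbb E_{\theta^0}Z_{gi}$. Write $\bar{\mathbb E}$ for expectation including the prior, and note that $\bar{\mathbb E}[M_g\mid\theta_g\text{ null}]\le2\bar{\mathbb E}M_g$. By Jensen's inequality, the free winnings of group $g$ have mean at most $\sqrt6(K/Q)\epsilon^2\sqrt{\bar{\mathbb E}M_g/n}$.

Let $\Pi$ be the mean number of paid signals, so that $\sum_g\bar{\mathbb E}M_g\le K+\Pi$. Summing over groups and using conditions 2 and 3,

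$$\frac4H\bar{\mathbb E}R(K)\ge\frac{K\epsilon}{32}-3K\epsilon^2\sqrt{\frac{K+\Pi}{Qn}}+\gamma\Pi\ge K\epsilon\Big(\frac1{32}-3\epsilon\sqrt{\frac K{Qn}}-\frac{9K\epsilon^3}{4\gamma Qn}\Big)\ge\frac{K\epsilon}{64}.$$

The middle step uses $\sqrt{K+\Pi}\le\sqrt K+\sqrt\Pi$ and minimizes over $\Pi$. $\square$

In the constructions, we reach the prescribed sizes by adding unreachable states, duplicating actions, and enlarging the sets of end states. Levels that are not mentioned stay in one fixed end state.

## B.2 PROOF OF THEOREM 4.2

**Construction.** Level $\ell-1$, if present, starts uniformly on its end states and never moves. Level $\ell$ has four absorbing end states: *rest*, *blank*, $+$ and $-$. It starts uniformly on its other states. A group is a pair of such a starting state and a lower end state. Thus $Q=(S_\ell-4)X_{\ell-1}$. With $n=\lfloor(A_\ell-1)/2\rfloor$, we have $E_\ell/8\le Qn\le E_\ell$.

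One action leads to rest. The others are *bets* $(i,w)\in[n]\times\{\pm1\}$. With probability $q=1/(2\rho_\ell N_\ell)\le1/2$, a bet emits a signal from coin $i$ and leads to the state $w\zeta$. Otherwise it leads to blank.

Each level $j>\ell$ stores its clock and a message in $\{\text{none},+,-\}$, initially none. It copies the first sign it reads from below and keeps it. This requires $3H_j$ states, three of which are end states.

Set $\operatorname{pen}=1$ if $s^\ell\in\{\text{blank},+,-\}$ and $h_j=H_j$ for some $j>\ell$, and $\operatorname{pen}=0$ otherwise. Signals in calls of scope $L$ are free, and all others are paid.

**Verification.** A free signal reaches the top exactly when no higher level holds a sign at the time of emission. In that case its stake is $w(H_L-h_L)/H_L$, where $h_L$ is the top clock just before the draw. Every other stake is zero. This proves (14).

There are $\rho_\ell N_\ell$ calls of scope $L$ per episode. Each emits a signal of a given group with conditional probability at most $q/Q$. Hence $U_g$ is dominated by a binomial variable of mean $K/(2Q)$, which gives condition 1.

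A bet in any other call incurs penalty $(1-1/H_\ell)/N_\ell\ge1/(2N_\ell)=\rho_\ell q$. Paid signals win nothing, so condition 2 holds with $\gamma=\rho_\ell$.

For condition 3, bet on the biased coin with the correct sign whenever the call has scope $L$ and its group is not null. Rest otherwise. The values of $q$ over calls of scope $L$ sum to $1/2$, so at each such call there has been no earlier signal with probability at least $1/2$. The group is non-null with prior probability $1/2$. The average of $(H_L-h_L)/H_L$ over these calls is at least $1/2$. The mean winnings are therefore at least $\epsilon/16$. Lemma B.1 completes the proof. $\square$

## B.3 PROOF OF THEOREM 4.3

We may assume that the sum in the theorem is nonempty. Among its levels, choose the parity class that carries at least half of the sum, and call these levels *emitters*. The other levels from $\max\{\ell_0,1\}$ to $L-\tau$ are *registers*. The top $\tau$ levels are *directors*. The level immediately below an emitter, if present, is a register.

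For an emitter $\ell$, put $m_\ell=\lceil d_\ell/32\rceil$. Then

$$\ell+2m_\ell-1\le L-\tau,\qquad m_\ell\le X_j/8\quad\text{for }\ell\le j\le\ell+2m_\ell-1.\tag{15}$$

Both claims are immediate when $m_\ell=1$. Otherwise $m_\ell\le d_\ell/16$. The first claim then follows from $L-\tau-\ell\ge(L-\ell)/2\ge(d_\ell-1)/2$. The second follows from $X_j\ge d_\ell-(j-\ell)\ge14m_\ell$.

**Messages.** An emitter or register $j$ has absorbing *message* states $(i,\zeta)$, with a counter $0\le i\le X_j/8$ and a sign $\zeta$. There are at most $X_j/4+2$ of them. A *listening* state stays in place until the lower end state contains a message, which it then accepts. No other state accepts messages. All listening and message states are end states.

**Registers.** Register $j$ starts at the root of a complete binary tree, in which actions select children. The number of leaves is the power of two in $(X_j/8,X_j/4]$. The leaves are listening states, indexed by a *label* and a bit $w\in\{\pm1\}$. On accepting $(i,\zeta)$, the register moves to

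- $(i-1,\zeta)$ if $i\ge2$;
- $(0,w\zeta)$ if $i=1$;
- $(0,\zeta)$ if $i=0$.

It uses at most $X_j$ states and has more than $X_j/16$ labels.

**Emitters.** Emitter $\ell$ starts at the root of a similar tree, whose number of leaves lies in $(S_\ell/16,S_\ell/8]$. It has one listening state, which accepts messages unchanged. It also has three *blank* states $0,1,2$, each of which leads to the listening state.

At a leaf, one action leads to the listening state. Any other action, together with the leaf and the label of the lower end state, defines an *arm*. For $\ell=1$ there is a single label. If the lower end state carries no label, every action leads to the listening state. The number $n_\ell$ of arms satisfies $E_\ell/512\le n_\ell\le E_\ell$. The emitter uses at most $S_\ell/2+6\le S_\ell$ states and at most $X_\ell/4+3\le X_\ell$ end states.

Give all arms of all emitters distinct *codes* $\xi\in[0,1]$ that are multiples of $1/\mathcal D$. With probability $q_\ell=1/(2N_\ell)$, playing an arm emits a signal and leads to $(i,\zeta)$, where $i$ is uniform in $[m_\ell]$. Otherwise it leads to the blank state $y\sim\mathrm{Binomial}(2,\xi)$.

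The group of a signal is the pair (arm, $i$), and $n=1$. Hence $Q=\sum_{\text{emitters}}n_\ell m_\ell$ satisfies

$$c\sum_{\ell_0<\ell\le L-2\tau}E_\ell d_\ell\le Q\le\mathcal D.\tag{16}$$

**Directors.** Each director draws a uniform bit at the start of its call and keeps it. It also listens for, and keeps, the first message with counter zero. This takes six states.

Map the $2^\tau\ge Q$ bit strings to groups as evenly as possible. The arm of the selected group is the *target*, and $\xi^*$ denotes its code. A given arm of emitter $\ell$ is the target with probability at most $2m_\ell/Q$. The target is constant during each call of level $L-\tau$.

Define

$$\operatorname{pen}=\frac1L\sum_{\text{emitters in a blank state }y}\Big(\mathbf 1\{y=2\}-\xi^*y+(\xi^*)^2\Big).$$

Each summand lies in $[-1,1]$ and has mean $(\xi-\xi^*)^2$ when generated by an arm with code $\xi$. Signals from the target are free, and all others are paid.

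**Stakes.** A signal reaches the top exactly when, at emission, every higher level is listening and has $h_j<H_j$. The $i$-th register above $\ell$ is at level at most $\ell+2i-1$. By (15), the counter therefore fits at every level it visits and reaches zero below the directors. The stake is $w(H_L-h_L)/H_L$, where $w$ is the bit already stored in that register. If the signal does not reach the top, its stake is zero. This proves (14).

**Condition 1.** Generate in advance the directors' bits, and an emission indicator and a counter for each emitter call. In one episode, let $f_g$ count the calls, at the emitter of group $g$, in which the arm of $g$ is the target, the indicator is one, and the counter is that of $g$. This count bounds the number of free signals of group $g$.

We have $\mathbb Ef_g\le N_\ell(2m_\ell/Q)q_\ell/m_\ell=1/Q$. Given the bits, $f_g$ is binomial with mean at most $1/2$, so $\mathbb Ef_g^2\le2/Q$. These counts are independent across episodes. Since $K\ge Q$, condition 1 follows.

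**Condition 2.** A blank state lasts for a fraction $1/(H_\ell N_\ell)$ of the episode. Playing the target has zero expected penalty. Playing another arm has expected penalty

$$\frac{(1-q_\ell)(\xi-\xi^*)^2}{LH_\ell N_\ell}\ge2\gamma q_\ell,\qquad\gamma:=\frac1{2LH_{\max}\mathcal D^2}.$$

The assumption on $K$ gives $K\ge Q/\gamma^2$. Hence the bias in Lemma B.1 is $\epsilon=2^{-8}\sqrt{Q/K}\le\gamma$. Each paid signal wins at most $\epsilon$ in conditional mean, so condition 2 holds.

**Condition 3.** Given $\theta$ and a target at level $\ell$, navigate to its leaf and label, and play it whenever possible. In the $i$-th register above $\ell$, store the sign of the bias of the group (target, $i$), or $+1$ if that group is null. All other emitters decline to play an arm. This policy has zero expected penalty, and every signal has nonnegative mean winnings.

Say that an emitter call is *well timed* if $\log_2S_j\le h_j<H_j$ at every higher level. If there has been no earlier signal, then in such a call all higher levels have finished their navigation and are listening. The fraction of calls that are not well timed is at most $\sum_{j>\ell}(1+\log_2S_j)/H_j\le3/20$. Since $H_L\ge40$, the average of

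$$\mathbf 1\{\text{well timed}\}\,(H_L-h_L)/H_L$$

over the calls of any emitter is at least $39/80-3/20>1/4$.

Given the directors' bits, the values of $q_\ell$ over all targeted calls sum to $1/2$. Each targeted call therefore finds no earlier signal with probability at least $1/2$. The target has the same distribution at all times, and each group is non-null with prior probability $1/2$. The mean winnings are at least $\epsilon\cdot\frac12\cdot\frac14\cdot\frac12\cdot\frac12=\epsilon/32$.

Lemma B.1 gives $\mathfrak R(K)\ge cH\sqrt{KQ}$, and (16) completes the proof. $\square$

# C PROOFS OF THE COROLLARIES

With $\delta=1/K$, Theorem 4.1 also bounds the expected regret, after adding $H$.

*Proof of Corollary 4.4.* Let $I$ contain the levels at which the square-root term attains the minimum. We have $\iota^{3/2}\sqrt{d_\ell}\le\Lambda^2$. Also $\sum_\ell E_\ell S_\ell\le\sqrt K\le\Phi$, by the term $\ell=L$. This proves the upper bound. For the lower bound, apply Theorem 4.2 to the largest term of $\Phi$. $\square$

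*Proof of Corollary 4.5.* Here $d_\ell=\min\{X,L-\ell+1\}$, and both $\iota$ and $\tau$ are $O(\log K)$.

For the upper bound, take $I=\{\ell:L-\ell\le3\bar H\log K\}$. Then $|I|\le CL_*\log K$, so

$$\mathcal D_I\le CE\,L_*\min\{X,L_*\}\log^2K.$$

Outside $I$ we have $\rho_\ell\le K^{-3}$. The last two terms in Theorem 4.1 are thus at most $CH\Lambda^2LES$, which is absorbed once $K\ge(L^3ES)^2$.

For the lower bound, put $M=\min\{L,\lfloor\bar H/(8\log_2S)\rfloor\}$, so that $L_*\le C(M+1)\log K$. If $M\ge8\tau$, apply Theorem 4.3 with $\ell_0=L-M+1$. Its sum runs over at least $M/2$ levels, each with $E_\ell=E$, and is at least $cEM\min\{X,M\}$. If $M<8\tau$, then $L_*\le C\log^2K$, and Theorem 4.2 with $\ell=L$ gives $\mathfrak R(K)\ge cH\sqrt{KE}$. The claim follows in both cases. $\square$
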